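\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Microscopic Universality\\
in a Quenched Chiral Random Matrix Model\\
below the Critical Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the universality theorem of Jackson, \c Sener and
Verbaarschot. The model is the quenched chiral Gaussian unitary ensemble with
square $N\times N$ blocks, shifted by a multiple of the identity that
represents the temperature. At any fixed temperature below the critical one,
we show that all microscopic correlation functions near zero equal those at
zero temperature, up to a rescaling and an error $O(1/N)$. The exact kernel is
derived from the matrix integral and written as the average of a Riemann sum
whose lower end is a Poisson variable. The limit follows from Taylor's formula
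and from the mean and variance of that variable. No supersymmetry, contour
integral or saddle point is used.
\end{abstract}

\section{Introduction}

Chiral random matrix models were introduced to describe the smallest
eigenvalues of the QCD Dirac operator \cite{SV,VZ}. In the chiral Gaussian
unitary ensemble, the correlations of these eigenvalues on the scale of their
spacing, called microscopic correlations, are determinants of the Bessel
kernel. They can be relevant to QCD only if they survive changes of the
probability distribution. For changes that respect unitary invariance, this
can be shown with orthogonal polynomials \cite{ADMN}. Adding a deterministic
matrix breaks the invariance and calls for a different argument.

The basic example is the model of \cite{JV}, in which the random block is
shifted by the lowest Matsubara frequency $\pi T$. Jackson, \c Sener and
Verbaarschot found that, in the quenched model below the critical temperature,
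the shift only rescales the microscopic density \cite{JSV1} and all
microscopic correlation functions \cite{JSV}. Guhr and Wettig \cite{GW}
obtained this independently for more general shifts. The derivation in
\cite{JSV} uses a supersymmetric Itzykson--Zuber integral, a conjectured
change of integration domain, and a saddle point approximation.

Several other derivations are now available. Kuijlaars,
Mart\'{\i}nez-Finkelshtein and Wielonsky \cite{KMW} analyzed the equivalent
model of non-intersecting squared Bessel paths by the Riemann--Hilbert method.
Double integral representations of the kernel, which hold for general shifts,
were developed and applied in \cite{BP,DF,EGP,FL}, and quark flavors were
included in \cite{SWG,FGS,AW}. The shortest complete proof known to us is that
of Forrester and Liu \cite{FL}, specialized to a single matrix. It starts from
the known eigenvalue density, inverts a Gram matrix, converts the result into
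a double contour integral, and finds the asymptotics of that integral. As in
\cite{JSV}, the last step is delicate because the integrand has a pole at the
saddle point.

Our purpose is to prove the theorem of \cite{JSV}, for the quenched model and
every subcritical temperature, without any asymptotic analysis of integrals.
We keep the kernel as a sum of $N$ products of biorthogonal functions. One
factor is a Poisson average of Laguerre polynomials. The other is obtained by
applying $(1-\partial/N)^n$ to a Bessel function, and for large $N$ this
operator is a translation. The kernel is therefore an average of Riemann sums.

The finite-$N$ ingredients are known, and we rederive them so that the whole
proof can be checked here. The unitary integral goes back to \cite{BRT}, and
we evaluate it by the character method of \cite{Bal,SW}. The biorthogonal
functions are, up to normalization, those of Coussement and Van Assche
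\cite{CVA}, which were connected with this ensemble by Desrosiers and
Forrester \cite{DF}. At $T=0$, reading the kernel as a Riemann sum is a
standard device. What we have not found in earlier work is the Poisson
argument that extends it to $T\neq0$.

Section 2 defines the model. In section 3 we integrate out the eigenvectors,
and in section 4 we find the exact kernel for all $N$ and $T$. Section 5 takes
the microscopic limit and ends with the precise statement of the theorem. The
appendix, which the proof does not use, checks that our kernel coincides with
the finite-$N$ formula of \cite{JSV}.

\section{The random matrix model and its correlation functions}

Let $\Sigma>0$ and $T\ge0$. Let $C$ be a complex $N\times N$ matrix with
density proportional to $\exp(-N\Sigma^2\Tr C^\dagger C)$, and put
\begin{equation}
D=\begin{pmatrix}0&C+\pi T\\ C^\dagger+\pi T&0\end{pmatrix},
\qquad t=\pi T\Sigma,\qquad a=Nt^2 .
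\label{model}
\end{equation}
As in the theorem of \cite{JSV}, the model is quenched: the weight contains no
fermion determinant. The critical temperature is $t=1$, and for $t<1$ we write
$\zeta=\sqrt{1-t^2}$.

The eigenvalues of $D$ are $\pm\lambda_1,\dots,\pm\lambda_N$, where the
$\lambda_i$ are the singular values of $C+\pi T$. The correlation function
$R_k(x_1,\dots,x_k)$, with $x_p\ge0$, is $N!/(N-k)!$ times the joint density
of $k$ of the unordered $\lambda_i$. These functions determine all spectral
correlations of $D$. Indeed, if $\rho(x)=\Tr\delta(x-D)$, then
$\langle\rho(x_1)\cdots\rho(x_k)\rangle$ equals $R_k(|x_1|,\dots,|x_k|)$ plus
contact terms, which are delta functions multiplied by correlation functions
of lower order.

The limit will be expressed through the Bessel kernel, normalized as in
\cite{JSV}:
\begin{equation}
\begin{split}
K_S(u,v)&=\sqrt{uv}\int_0^1 2\beta\,J_0(2\beta u)J_0(2\beta v)\,d\beta\\
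&=\sqrt{uv}\;\frac{uJ_1(2u)J_0(2v)-vJ_0(2u)J_1(2v)}{u^2-v^2}.
\end{split}
\label{KS}
\end{equation}
The second equality is Lommel's integral, and we use only the first form. We
also need the entire function
\begin{equation}
f(z)=\sum_{l\ge0}\frac{z^l}{(l!)^2},\qquad f(-x^2)=J_0(2x),
\label{f}
\end{equation}
and the Laguerre polynomials
\begin{equation}
L_n(y)=\sum_{r=0}^n\binom nr\frac{(-y)^r}{r!}
=\frac{e^y}{n!}\,\partial_y^n\bigl(y^ne^{-y}\bigr).
\label{L}
\end{equation}
The Vandermonde determinant is $\Delta(z)=\prod_{i<j}(z_j-z_i)$.

\section{Integration over the unitary group}

The matrix $W=\sqrt N\,\Sigma\,(C+\pi T)$ has density proportional to
$e^{-\Tr W^\dagger W}\,|e^{\sqrt a\,\Tr W}|^2$. Write $W=U_1SU_2$ with
$U_1,U_2$ unitary, $S=\operatorname{diag}(\sqrt{y_i})$ and
$y_i=N\Sigma^2\lambda_i^2$. In these variables the flat measure is a constant
multiple of $\Delta(y)^2\,dy\,dU_1\,dU_2$, where $dU$ denotes normalized Haar
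measure \cite{Fbook}. Hence the $y_i$ have the joint density
\begin{equation}
\mathcal P(y)\propto\Delta(y)^2e^{-\sum_i y_i}F(y),\qquad
F(y)=\int dU\,\bigl|e^{\sqrt a\,\Tr US}\bigr|^2 .
\label{density}
\end{equation}

To compute $F$ we use Weyl's character and dimension formulas and Schur's
orthogonality relations \cite{Simon}. The irreducible polynomial characters of
$GL(N,\mathbb C)$ are labeled by sequences of integers
$\ell=(l_1,\dots,l_N)$ with $0\le l_1<\dots<l_N$. If $M$ has eigenvalues
$z_i$, then
\begin{equation}
\chi_\ell(M)=\frac{\det[z_i^{\,l_m}]}{\Delta(z)},\qquad
\int dU\,\chi_\ell(US)\,\overline{\chi_{\ell'}(US)}
=\delta_{\ell\ell'}\,\frac{c_N}{\Delta(\ell)}\,\chi_\ell(S^2).
\label{schur}
\end{equation}
Here $c_N=\prod_{n<N}n!$, and $\Delta(\ell)/c_N$ is the dimension of the
representation. The character $\chi_\ell$ is a homogeneous polynomial in $M$
of degree $|\ell|=\sum_m l_m-N(N-1)/2$. We write $\ell!=\prod_m l_m!$.

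Let $g(z)=\sum_l g_lz^l$ be entire. The Cauchy--Binet formula gives, with
$i=1,\dots,N$ and $n=0,\dots,N-1$,
\begin{equation}
\det\bigl[\partial_b^n\,g(bz_i)\bigr]
=\sum_\ell g_{l_1}\cdots g_{l_N}\,\Delta(\ell)\,b^{|\ell|}\,
\det[z_i^{\,l_m}].
\label{CB}
\end{equation}
We have used $\det[\partial_b^n b^{l_m}]=\Delta(\ell)\,b^{|\ell|}$, which
holds because $\partial_b^nb^l$ is $b^{l-n}$ times a monic polynomial of
degree $n$ in $l$.

We apply (\ref{CB}) twice. For $g=\exp$ its left side is
$\Delta(z)\,e^{b\sum_i z_i}$, so that
\begin{equation}
e^{b\Tr M}=\sum_\ell\frac{\Delta(\ell)\,b^{|\ell|}}{\ell!}\,\chi_\ell(M).
\label{expansion}
\end{equation}
The terms of degree $r$ add up to $(b\Tr M)^r/r!$. Thus the series, grouped by
degree, converges uniformly on bounded sets of matrices. We may therefore
insert it in $F$, with $b=\sqrt a$ and $M=US$, and integrate term by term.
By (\ref{schur}), and then by (\ref{CB}) with $g=f$,
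\begin{equation}
F(y)=c_N\sum_\ell\frac{\Delta(\ell)\,a^{|\ell|}}{(\ell!)^2}\,\chi_\ell(S^2)
=c_N\,\frac{\det[\partial_a^nf(ay_i)]}{\Delta(y)} .
\end{equation}
The joint density is therefore a product of two determinants,
\begin{equation}
\mathcal P(y)\propto
\det[y_i^n]\,\det[\partial_a^nf(ay_i)]\;e^{-\sum_i y_i}.
\label{jpdf}
\end{equation}

\section{Exact correlation functions at finite $N$}

Define
\begin{equation}
P_n(y)=\sum_{j=0}^n e^{-a}\frac{a^j}{j!}\,L_{n-j}(y),\qquad
Q_n(y)=(1-\partial_a)^nf(ay).
\label{PQ}
\end{equation}
The polynomial $P_n$ has degree exactly $n$, and $Q_n$ is
$(-\partial_a)^nf(ay)$ plus a combination of lower derivatives. By column
operations, (\ref{jpdf}) becomes
\begin{equation}
\mathcal P(y)\propto\det[P_n(y_i)]\,\det[Q_n(y_i)]\;e^{-\sum_i y_i}.
\label{jpdf2}
\end{equation}

These two families are biorthogonal. Integrating by parts $m$ times with
(\ref{L}) gives $\int_0^\infty e^{-y}L_m(y)\,y^l\,dy=(-1)^m\binom lm\,l!$.
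Summing over $l$ as in (\ref{f}), we get for real $b$
\begin{equation}
\int_0^\infty e^{-y}L_m(y)f(by)\,dy=e^b\,\frac{(-b)^m}{m!}.
\end{equation}
The binomial theorem then gives
\begin{equation}
\int_0^\infty e^{-y}P_m(y)f(by)\,dy=e^{b-a}\,\frac{(a-b)^m}{m!}.
\end{equation}
Now apply $(1-\partial_b)^n=e^b(-\partial_b)^ne^{-b}$ and set $b=a$. The
result is
\begin{equation}
\int_0^\infty e^{-y}P_m(y)Q_n(y)\,dy=\delta_{mn}.
\label{biorth}
\end{equation}
Summation and differentiation under the integral are allowed, since the series
for $\partial_b^nf(by)$, taken in absolute values, is at most
$y^ne^{2\sqrt{|b|y}}$.

We now use the standard integration formula for biorthogonal ensembles
\cite[Proposition 2.2]{Bor}. It says that if
$\int\phi_m\psi_n=\delta_{mn}$ for $0\le m,n<N$, then a probability density
proportional to $\det[\phi_n(y_i)]\det[\psi_n(y_i)]$ has the $k$-point
functions $\det[\sum_{n<N}\psi_n(y_p)\phi_n(y_q)]_{p,q\le k}$. Take
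$\phi_n=e^{-y/2}P_n$ and $\psi_n=e^{-y/2}Q_n$, and change variables by
$y=N\Sigma^2x^2$. For all $T\ge0$ and $k\le N$ we obtain
\begin{equation}
R_k(x_1,\dots,x_k)
=\det\bigl[\Sigma K_N(\Sigma x_p,\Sigma x_q)\bigr]_{p,q=1,\dots,k},
\label{Rk}
\end{equation}
\begin{equation}
K_N(\xi,\eta)=2N\sqrt{\xi\eta}\;e^{-N(\xi^2+\eta^2)/2}
\sum_{n=0}^{N-1}Q_n(N\xi^2)\,P_n(N\eta^2).
\label{KN}
\end{equation}
At $T=0$ we have $P_n=Q_n=L_n$, and (\ref{KN}) is the Laguerre kernel.

\section{The microscopic limit below the critical temperature}

Fix $0\le t<1$ and $B>0$, and let $0\le z,w\le B$. All constants in the
following estimates depend only on $t$ and $B$. By (\ref{KN}), we need the
limit of
\begin{equation}
H_N(z,w)=\frac1N\sum_{n=0}^{N-1}Q_n(z/N)\,P_n(w/N).
\end{equation}
The coefficients in the definition of $P_n$ are Poisson probabilities. Let $j$
be a Poisson variable with mean $a=Nt^2$, and let $\E$ denote the average over
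$j$. Then
\begin{equation}
H_N(z,w)=\E\;\frac1N\sum_{j\le n<N}Q_n(z/N)\,L_{n-j}(w/N),
\label{poisson}
\end{equation}
where the sum is empty if $j\ge N$.

A single estimate handles both factors. The binomial theorem and Taylor's
formula give, respectively,
\begin{align*}
Q_n(z/N)&=\sum_{r\ge0}\binom nr\Bigl(-\frac zN\Bigr)^rf^{(r)}(t^2z),\\
f\bigl((t^2-n/N)z\bigr)
&=\sum_{r\ge0}\frac{n^r}{r!}\Bigl(-\frac zN\Bigr)^rf^{(r)}(t^2z).
\end{align*}
The terms $r=0,1$ agree. For $r\ge2$ we have
$0\le n^r-r!\binom nr\le\binom r2n^{r-1}$, because the middle expression
counts the non-injective maps from $r$ points to $n$ points. All derivatives
of $f$ are positive on $[0,\infty)$. Hence, for $0\le n\le N$,
\begin{equation}
\begin{split}
\bigl|Q_n(z/N)-f\bigl((t^2-n/N)z\bigr)\bigr|
&\le\frac1N\sum_{r\ge2}\binom r2\frac{z^r}{r!}f^{(r)}(t^2z)\\
&=\frac{z^2}{2N}\,f''\bigl((1+t^2)z\bigr).
\end{split}
\label{taylor}
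\end{equation}
The case $t=0$ of this estimate reads $L_n(w/N)=f(-nw/N)+O(1/N)$.

Put $\tau=j/N$. By (\ref{taylor}), the $n$th term of the sum in
(\ref{poisson}) is $f((t^2-s)z)f((\tau-s)w)+O(1/N)$ with $s=n/N$. We thus have
a Riemann sum of mesh $1/N$ for
\begin{equation}
\Phi(\tau)=\int_\tau^1 f\bigl((t^2-s)z\bigr)\,f\bigl((\tau-s)w\bigr)\,ds,
\qquad 0\le\tau\le1 .
\label{Phi}
\end{equation}
To cover the empty sums, set $\Phi(\tau)=0$ for $\tau>1$. The arguments of $f$
in (\ref{Phi}) lie in $[-B,B]$, so the integrand and its first and second
derivatives in $s$ and $\tau$ are uniformly bounded. The error of the Riemann
sum is therefore $O(1/N)$, uniformly in $j$, and
\begin{equation}
H_N(z,w)=\E\,\Phi(\tau)+O(1/N).
\label{average}
\end{equation}

It remains to replace $\tau$ by its mean $t^2$. There is a constant $c$ such
that
\begin{equation}
\bigl|\Phi(\tau)-\Phi(t^2)-\Phi'(t^2)(\tau-t^2)\bigr|\le c\,(\tau-t^2)^2
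\qquad\text{for all }\tau\ge0 .
\label{quadratic}
\end{equation}
For $\tau\le1$ this is Taylor's formula. For $\tau>1$ it holds because
$\Phi(\tau)=0$ and $\tau-t^2\ge1-t^2>0$. The variance of $\tau$ is $t^2/N$, so
averaging (\ref{quadratic}) gives
\begin{equation}
H_N(z,w)=\Phi(t^2)+O(1/N).
\label{Hlimit}
\end{equation}

Finally, let $z=u^2$ and $w=v^2$ with $u,v\ge0$. The substitution
$s=t^2+\zeta^2\beta^2$ in (\ref{Phi}) gives
\begin{equation}
\sqrt{uv}\,\Phi(t^2)
=\zeta^2\sqrt{uv}\int_0^12\beta\,J_0(2\beta\zeta u)J_0(2\beta\zeta v)\,d\beta
=\zeta K_S(\zeta u,\zeta v).
\end{equation}
On the other hand, (\ref{KN}) says that
\begin{equation}
\frac1{2N}K_N\Bigl(\frac uN,\frac vN\Bigr)
=\sqrt{uv}\;e^{-(u^2+v^2)/2N}H_N(u^2,v^2).
\end{equation}
Together with (\ref{Hlimit}) and (\ref{Rk}), this proves the theorem of
\cite{JSV} in the following form.

\medskip
\noindent\textbf{Theorem.}
\emph{In the quenched model (\ref{model}), fix $t=\pi T\Sigma\in[0,1)$ and let
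$\zeta=\sqrt{1-t^2}$. The correlation functions are the determinants
(\ref{Rk}), and as $N\to\infty$ their kernel satisfies
\begin{equation}
\frac1{2N}K_N\Bigl(\frac uN,\frac vN\Bigr)
=\zeta K_S(\zeta u,\zeta v)+O(1/N).
\label{main}
\end{equation}
Consequently, with $\Xi=\zeta\Sigma$ and for every fixed $k$,
\begin{equation}
\frac1{(2N\Xi)^k}\,
R_k\Bigl(\frac{u_1}{N\Xi},\dots,\frac{u_k}{N\Xi}\Bigr)
=\det\bigl[K_S(u_p,u_q)\bigr]_{p,q=1,\dots,k}+O(1/N),
\label{mainR}
\end{equation}
and the limit does not depend on the temperature. Both estimates are uniform
for arguments in bounded subsets of $[0,\infty)$.}

\section{Conclusions}

We have derived the microscopic correlations of the quenched model
(\ref{model}), for $t<1$, from its matrix integral. Once the exact kernel is
known, the proof needs only the estimate (\ref{taylor}), a Riemann sum, and
two moments of a Poisson variable.

Formula (\ref{poisson}) also explains the result. At zero temperature the
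kernel is a sum of $N$ terms. The temperature removes the first $j$ of them,
where $j$ is close to $Nt^2$. On the microscopic scale the remaining terms
behave like the zero temperature terms with index $n-j$. The factor
$\zeta^2=1-t^2$ is thus the fraction of terms that survive, and the critical
temperature is the point where this fraction vanishes.

We have not treated dynamical quarks, rectangular blocks, general shifts, the
bulk of the spectrum or the critical point. These lie outside the theorem
proved in \cite{JSV}, and results on them can be found in
\cite{GW,KMW,FL,SWG,AW}.

\appendix
\section{Comparison with the supersymmetric kernel}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Section 5 of \cite{JSV} arrives, by way of the conjectured change of
integration domain, at the kernel
\begin{equation}
\begin{split}
\widetilde K_N(\xi,\eta)={}&-\frac{8N^2}{\pi}\sqrt{\xi\eta}
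\int_0^\infty\!ds\int_0^\infty\!dr\,\frac{rs\,(s^2+t^2)^N}{r^2+s^2}\,
\operatorname{Im}\frac1{(t^2-(r-i0)^2)^N}\\
&\times e^{-N(r^2+s^2+(\xi^2-\eta^2)/2)}\,I_0(2Nr\xi)\,J_0(2Ns\eta).
\end{split}
\label{susy}
\end{equation}
For $t=0$ it is reduced to the Laguerre kernel in \cite{JSV}. We check that it
equals (\ref{KN}) for $t>0$ as well. The imaginary part is read as a
derivative of a delta function, and the $r$-integral is done first.

Put $b=Nr^2$, $h=Ns^2$, $y=N\xi^2$ and $y'=N\eta^2$. Since
\begin{equation}
-\frac1\pi\operatorname{Im}\frac1{(a-b+i0)^N}
=\frac{(-\partial_a)^{N-1}}{(N-1)!}\,\delta(b-a),
\end{equation}
the kernel (\ref{susy}) is $2N\sqrt{\xi\eta}\,e^{(y'-y)/2}$ times
\begin{equation}
\int_0^\infty dh\;e^{-h}f(-hy')\,(a+h)^N\,
\frac{(-\partial_a)^{N-1}}{(N-1)!}\,\frac{e^{-a}f(ay)}{a+h}.
\label{inner}
\end{equation}
By Leibniz's rule and $(-\partial_a)^n[e^{-a}f(ay)]=e^{-a}Q_n(y)$, the
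integral (\ref{inner}) equals
\begin{equation}
\sum_{n=0}^{N-1}Q_n(y)\int_0^\infty dh\;e^{-a-h}\,
\frac{(a+h)^n}{n!}\,f(-hy').
\label{inner2}
\end{equation}
Termwise integration and (\ref{L}) give
$\int_0^\infty e^{-h}h^mf(-hy')\,dh=m!\,e^{-y'}L_m(y')$. After expanding
$(a+h)^n$, the integral in (\ref{inner2}) is therefore $e^{-y'}P_n(y')$. Hence
$\widetilde K_N=K_N$ for every $N$.

\end{document}
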